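# A Short Proof of Necessary Conditions for $\varepsilon e$-Pareto Solutions with Closed Ordering Sets in Asplund Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the necessary condition of Bao and Pattanaik for $\varepsilon e$-Pareto solutions of a continuous mapping between Asplund spaces. The ordering set is closed and contains the origin, and it may be nonconvex and nonsolid. The proof applies the scalar subdifferential variational principle once and uses no sum rule. It yields the coderivative condition for all such ordering sets, with Fréchet normals and a better constant. The original statement also contains a subdifferential clause, which we show is false in this generality. We prove that clause at a corrected base point for all such sets. We prove it as originally stated for transitive orders, and for arbitrary closed cones when the mapping is locally Lipschitz.

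**Keywords** vector optimization · approximate Pareto efficiency · nonsolid ordering sets · coderivatives · variational principles · minimal time functions

**MSC** 90C29 · 49J52 · 49J53

## 1 Introduction

In vector optimization, the values of an objective $f$ are compared by means of a set $\Theta$ in the image space $Z$:
$$z_1\le_\Theta z_2\iff z_2-z_1\in\Theta. \tag{1.1}$$
If $\Theta$ is a convex cone with interior points, separation arguments provide nonzero multipliers. The positive cones of $\ell_p$ and $L_p[0,1]$, $1\le p<\infty$, have no interior points, and some preferences are not convex. The main difficulty in such cases is to keep the multiplier from vanishing.

Approximate solutions are better behaved in this respect. Given $\varepsilon>0$ and a unit vector $e$, a feasible point $\bar x$ is *$\varepsilon e$-optimal* if
$$f(\bar x)-\varepsilon e\notin f(x)+\Theta\quad\text{for every feasible }x. \tag{1.2}$$
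Durea, Dutta and Tammer [3] obtained multipliers for approximate solutions with nonsolid convex cones. Bao and Pattanaik [2], following the dual-space approach of [1], treated closed sets $\Theta\ni0$ and continuous mappings between Asplund spaces. Their main result [2, Theorem 9] provides, for each $\lambda>\varepsilon$, a point $\bar y$ with $\|\bar y-\bar x\|<\lambda$, a point $\theta\in\Theta$ and a unit vector $z^*\in-N(\theta;\Theta)$ such that
$$\|y^*\|<\frac{\varepsilon}{\lambda-\varepsilon}\quad\text{for some}\quad y^*\in\partial f(\bar y)(z^*)\subset D_N^*f(\bar y)(z^*). \tag{1.3}$$

The proof in [2] applies the subdifferential variational principle to a norm plus an indicator function. It then separates the two terms by the limiting sum rule and obtains the multiplier from the subdifferential of the norm. A second route to such conditions combines the incompatibility of optimality and openness with a coderivative criterion for openness [4, 5]. The standard proofs of that criterion also minimize a distance and then split a sum, using Ekeland's principle and a fuzzy sum rule [9, 10].

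The goal of this paper is a proof in which there is no sum to split. We fix the unattainable value $a=f(\bar x)-\varepsilon e$ and let $\tau(x,u)$ be the first time at which the ray $a+tu$ meets $f(x)+\Theta$. This function is positive everywhere and homogeneous of degree $-1$ in $u$. Hence Euler's identity forces *every* Fréchet subgradient of $\tau$ to have a nonzero $u$-component, and that component is the multiplier. One application of the variational principle completes the argument. It gives Fréchet normals and any bound $c>\varepsilon/\lambda$. Openness criteria also lead to estimates of this type, so our main contribution is the proof.

For a fixed direction, $\tau$ is a directional minimal time function in the sense of Nam and Zălinescu [12], closely related to the scalarizations of [7, 13]. When the starting point is the variable, subgradients of such functions are known to be normals satisfying $\langle z^*,u\rangle=-1$; see [12] and [4, Proposition 4.3(viii)]. That fact is the model for Steps 2 and 3 below. Normals under radial transformations are studied in [8]. What we have not found elsewhere is the application of the variational principle with the direction as a variable and the starting point fixed. This choice matters, because with a moving starting point the time vanishes on the epigraph of $f$, where zero is a subgradient.

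One clause of (1.3) needs correction. The set $\partial f(\bar y)(z^*)$ is defined by normals to the epigraph at $(\bar y,f(\bar y))$, and Example 6 shows that $y^*$ cannot always be found in it. For general $\Theta$ we prove (1.3) with those normals taken at $(\bar y,f(\bar y)+\theta)$ and everything else unchanged. We prove (1.3) exactly as written if $\Theta+\Theta\subset\Theta$, that is, if (1.1) is transitive. We also prove it as written if $\Theta$ is a closed cone and $f$ is locally Lipschitz.

Section 2 contains the definitions and the one result quoted in the main proof. Section 3 gives that proof. Section 4 treats the base point, nonconvex cones, the constant and geometric constraints.

## 2 Preliminaries

Our notation follows [2, 10]. The spaces $X$ and $Z$ are Asplund. The product $X\times Z$, which is again Asplund, carries the sum norm, so its dual carries the maximum norm.

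**Definition 1 (normals and subgradients).** Let $S$ be a subset of an Asplund space and let $p\in S$. The *Fréchet normal cone* $\widehat N(p;S)$ consists of all $p^*$ such that
$$\langle p^*,q-p\rangle\le o(\|q-p\|)\quad\text{as }q\to p,\ q\in S.$$
The *limiting normal cone* $N(p;S)$ consists of the weak\* limits of sequences $p_k^*\in\widehat N(p_k;S)$ with $p_k\in S$ and $p_k\to p$. In particular, $\widehat N(p;S)\subset N(p;S)$.

For an extended-real-valued function $\varphi$, we write $p^*\in\widehat\partial\varphi(p)$ if $\varphi(p)$ is finite and
$$\langle p^*,q-p\rangle\le\varphi(q)-\varphi(p)+o(\|q-p\|)\quad\text{as }q\to p. \tag{2.1}$$

Let $\Omega\subset X$, $f:\Omega\to Z$ and $0\in\Theta\subset Z$. Put $\mathcal E_f(x):=f(x)+\Theta$ for $x\in\Omega$, and
$$\operatorname{epi}f:=\operatorname{gph}\mathcal E_f=\{(x,z)\in\Omega\times Z\mid z-f(x)\in\Theta\}.$$

**Definition 2 (coderivatives and subdifferentials).** For $F:X\rightrightarrows Z$ and $(y,w)\in\operatorname{gph}F$, set
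$$\widehat D^*F(y,w)(z^*):=\{y^*\mid (y^*,-z^*)\in\widehat N((y,w);\operatorname{gph}F)\}.$$
The normal coderivative $D_N^*F$ is defined in the same way with $N$ in place of $\widehat N$. We omit $w$ when $F$ is single-valued. The subdifferentials of $f$ are
$$\widehat\partial f(y)(z^*):=\widehat D^*\mathcal E_f(y,f(y))(z^*),\qquad \partial f(y)(z^*):=D_N^*\mathcal E_f(y,f(y))(z^*).$$

We use the following result; see [11] and [10, Theorem 2.28]. It rests on Fabian's work [6].

**Subdifferential variational principle.** *Let $\varphi$ be a proper, lower semicontinuous, bounded below function on an Asplund space. Let $\eta,\lambda>0$ and $\varphi(p_0)<\inf\varphi+\eta$. Then there are $p$ and $p^*\in\widehat\partial\varphi(p)$ with $\|p-p_0\|<\lambda$ and $\|p^*\|<\eta/\lambda$.*

This scalar principle is also the first of the tools used in [2]. An input of this kind is unavoidable, since for $Z=\mathbb R$ and $\Theta=\mathbb R_+$ Theorem 4 below reduces to the principle for continuous functions. The principle only bounds dual vectors from above, so it does not itself supply a nonzero multiplier.

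## 3 Main Result

We consider the problem
$$\Theta\text{-minimize } f(x)\quad\text{subject to }x\in\Omega, \tag{3.1}$$
where $\Omega=X$ is allowed. The following elementary lemma extracts the optimality conditions from a normal to the epigraph. It is a corrected form of the part of [2, Lemma 8] that we need.

**Lemma 3** *Let $y\in\Omega$, $\theta\in\Theta$ and $y^*\in\widehat D^*\mathcal E_f(y,f(y)+\theta)(z^*)$. Then $-z^*\in\widehat N(\theta;\Theta)$ and $y^*\in\widehat D^*f(y)(z^*)$. If $\Theta+\Theta\subset\Theta$, then also $y^*\in\widehat\partial f(y)(z^*)$.*

**Proof.** The sets $\{y\}\times(f(y)+\Theta)$ and $\operatorname{gph}f+(0,\theta)$ lie in $\operatorname{epi}f$ and contain the point $(y,f(y)+\theta)$. If $\Theta+\Theta\subset\Theta$, the same is true of $\operatorname{epi}f+(0,\theta)$. By Definition 1, $(y^*,-z^*)$ is a Fréchet normal to each of these subsets at that point. Translating them back gives the three assertions. $\square$

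**Theorem 4** *Let $X$ and $Z$ be Asplund spaces, let $\Omega\subset X$ and $\Theta\subset Z$ be closed with $0\in\Theta$, and let $f:\Omega\to Z$ be continuous. Let $\bar x$ be an $\varepsilon e$-optimal solution of (3.1), where $\varepsilon>0$ and $\|e\|=1$. Then for all $\lambda>0$ and $c>\varepsilon/\lambda$ there are $\bar y\in\Omega$, $\theta\in\Theta$, $y^*\in X^*$ and $z^*\in-\widehat N(\theta;\Theta)$ such that*
$$\|\bar y-\bar x\|<\lambda,\qquad\|z^*\|=1,\qquad\|y^*\|<c,$$
$$y^*\in\widehat D^*\mathcal E_f(\bar y,f(\bar y)+\theta)(z^*)\subset\widehat D^*f(\bar y)(z^*). \tag{3.2}$$
*If $\Theta+\Theta\subset\Theta$, then also $y^*\in\widehat\partial f(\bar y)(z^*)$.*

**Proof.** Put $a:=f(\bar x)-\varepsilon e$ and define on $X\times Z$
$$\tau(x,u):=\inf\{t\ge0\mid(x,a+tu)\in\operatorname{epi}f\},\qquad\inf\emptyset:=+\infty.$$
The set $\operatorname{epi}f$ is closed, and bounded sequences of times $t$ have convergent subsequences. Hence the infimum is attained when it is finite, and $\tau$ is lower semicontinuous. By (1.2), the time $t=0$ is never admissible, so $\tau>0$ everywhere.

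*Step 1: a small subgradient.* Let $\eta:=\frac12(c-\varepsilon/\lambda)$ and $M:=\lambda+\varepsilon/\eta$. Since $(\bar x,a+\varepsilon e)\in\operatorname{epi}f$, we have $\tau(\bar x,Me)\le\varepsilon/M<\eta$. The variational principle, applied to $\tau$ at $(\bar x,Me)$, gives $(x^*,u^*)\in\widehat\partial\tau(\bar y,u)$ with
$$\|\bar y-\bar x\|<\lambda,\qquad\|u\|<M+\lambda,\qquad\|x^*\|<\eta/\lambda.$$
Set $t:=\tau(\bar y,u)\in(0,\infty)$ and $w:=a+tu$. Then $\bar y\in\Omega$ and $\theta:=w-f(\bar y)\in\Theta$.

*Step 2: it is not zero.* For $s>0$ we have $\tau(\bar y,su)=t/s$. Thus (2.1) gives
$$(s-1)\langle u^*,u\rangle\le t/s-t+o(s-1)\quad\text{as }s\downarrow1.$$
Dividing by $s-1$ yields $\langle u^*,u\rangle\le-t$, and so $0<t\le\|u^*\|\,\|u\|$.

*Step 3: it is a normal.* For $(x,z)\in\operatorname{epi}f$, the direction $v:=(z-a)/t$ satisfies $\tau(x,v)\le t$ and $v-u=(z-w)/t$. Thus (2.1) gives
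$$\langle x^*,x-\bar y\rangle+\langle u^*/t,z-w\rangle\le o(\|x-\bar y\|+\|z-w\|),$$
that is, $(x^*,u^*/t)\in\widehat N((\bar y,w);\operatorname{epi}f)$.

Multiply this normal by $t/\|u^*\|$ and call the result $(y^*,-z^*)$. Then $\|z^*\|=1$ and
$$\|y^*\|=\frac{t\,\|x^*\|}{\|u^*\|}\le\|u\|\,\|x^*\|<(M+\lambda)\frac\eta\lambda=2\eta+\frac\varepsilon\lambda=c.$$
Lemma 3 gives the remaining assertions. $\square$

The limiting form stated in [2] follows at once. The normalization $\|e\|=1$ is implicit in the proof given there.

**Corollary 5** *Under the assumptions of Theorem 4, for every $\lambda>\varepsilon$ there are $\bar y\in\Omega$ with $\|\bar y-\bar x\|<\lambda$, $\theta\in\Theta$ and a unit vector $z^*\in-N(\theta;\Theta)$ such that*
$$\|y^*\|<\frac{\varepsilon}{\lambda-\varepsilon}\quad\text{for some}\quad y^*\in D_N^*\mathcal E_f(\bar y,f(\bar y)+\theta)(z^*)\subset D_N^*f(\bar y)(z^*).$$
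*If $\Theta+\Theta\subset\Theta$, in particular if $\Theta$ is a convex cone, then (1.3) holds as written.*

**Proof.** Apply Theorem 4 with $c=\varepsilon/(\lambda-\varepsilon)$, and recall that Fréchet normals are limiting normals. Only the inclusions between sets remain to be checked. Suppose $(y_k,w_k)\in\operatorname{epi}f$ and $y_k\to\bar y$. By Lemma 3, Fréchet normals to $\operatorname{epi}f$ at $(y_k,w_k)$ are Fréchet normals to $\operatorname{gph}f$ at $(y_k,f(y_k))$, and these points converge to $(\bar y,f(\bar y))$. Hence
$$D_N^*\mathcal E_f(\bar y,w)(z^*)\subset D_N^*f(\bar y)(z^*)\quad\text{for every }w\in f(\bar y)+\Theta.$$
Take $w=f(\bar y)+\theta$ and $w=f(\bar y)$. $\square$

## 4 Refined conditions and their limits

Nothing in this section is needed for the proofs above. We first show that the shift of the base point cannot be removed in general.

**Example 6** Let $X=\Omega=\mathbb R$, let $Z$ be the Euclidean plane, and take
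$$\Theta=[-1,1]\times\{0\},\qquad f(x)=(0,x),\qquad e=(1,0),\qquad\varepsilon=2,\qquad\lambda=6.$$
The point $\bar x=0$ is $\varepsilon e$-optimal, because $(-2,0)\notin f(\mathbb R)+\Theta=[-1,1]\times\mathbb R$.

Near any point $(y,f(y))$, the set $\operatorname{epi}f=\{(x,s,x)\mid|s|\le1\}$ coincides with a plane whose normals are the vectors $(\alpha,0,-\alpha)$. Therefore $y^*\in\partial f(y)(z^*)$ and $\|z^*\|=1$ force $|y^*|=1$, whereas (1.3) requires $|y^*|<1/2$. So (1.3) fails. The conclusion of Theorem 4 holds with $\theta=(-1,0)$, $z^*=(1,0)$ and $y^*=0$.

The gap in [2] lies in the proof of its Lemma 8(a). That proof uses $\operatorname{epi}f+(0,\theta)\subset\operatorname{epi}f$, which requires $\Theta+\theta\subset\Theta$.

For the nonconvex cones that motivate [2], the original base point can be kept when $f$ is locally Lipschitz.

**Proposition 7** *In addition to the assumptions of Theorem 4, let $\Theta$ be a cone, not necessarily convex, and let $f$ be locally Lipschitz on $\Omega$. Then the elements given by Theorem 4 satisfy $y^*\in\partial f(\bar y)(z^*)$. In particular, (1.3) holds as written for every $\lambda>\varepsilon$.*

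**Proof.** Fix $r>0$ and put $w_r:=f(\bar y)+r\theta$. Since $r\Theta=\Theta$, we have $-z^*\in\widehat N(r\theta;\Theta)$. For $(x,z)\in\operatorname{epi}f$, write $z=f(x)+\theta'$ and $d:=\|x-\bar y\|+\|z-w_r\|$. By the Lipschitz property, both $\|f(x)-f(\bar y)\|$ and $\|\theta'-r\theta\|$ are $O(d)$ as $d\to0$. Using (3.2) for the first inequality, we get
$$\langle y^*,x-\bar y\rangle-\langle z^*,f(x)-f(\bar y)\rangle\le o(d),\qquad-\langle z^*,\theta'-r\theta\rangle\le o(d).$$
Adding them gives $(y^*,-z^*)\in\widehat N((\bar y,w_r);\operatorname{epi}f)$. Now let $r\downarrow0$. $\square$

We do not know whether the Lipschitz assumption can be weakened to continuity here.

**Remark 8 (the constant).** Theorem 4 fails for every $c\in(0,\varepsilon/\lambda)$. Take $X=\Omega=Z=\mathbb R$, $\Theta=\mathbb R_+$, $e=1$ and $f(x)=c\max\{x,-\lambda\}$. Since $f>-\varepsilon$, the point $0$ is $\varepsilon e$-optimal. However, $\widehat D^*f(y)(z^*)=\{cz^*\}$ whenever $|y|<\lambda$.

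**Remark 9 (geometric constraints).** In Theorem 4, let $f$ be the restriction to $\Omega$ of a locally Lipschitz mapping $g:X\to Z$. The coderivative sum rule [10, Corollary 3.11], used in the same way in [2], states that
$$D_N^*f(y)(z^*)\subset D_N^*g(y)(z^*)+N(y;\Omega).$$
Hence the vector $y^*$ of Theorem 4 lies in $D_N^*g(\bar y)(z^*)+N(\bar y;\Omega)$. This is the multiplier rule of [2, Theorem 11], with any $c>\varepsilon/\lambda$ as the bound.

That theorem also asserts $\|\theta\|\le\lambda$, which is false in general. Take $X=\Omega=\mathbb R$, let $Z$ be the Euclidean plane, and put
$$\Theta=\{(s,r)\mid2r\ge\tanh s\},\qquad g(x)=(Lx,0),\qquad e=(0,1),\qquad\varepsilon=1,\qquad\lambda=2.$$
The point $0$ is $\varepsilon e$-optimal because $\tanh s>-2$. Nonzero normals to $\Theta$ at $(s,r)$ are positive multiples of $(\cosh^{-2}s,-2)$. So there is $\gamma>0$ such that every unit vector $z^*\in-N(\theta;\Theta)$ with $\|\theta\|\le2$ has $|z_1^*|\ge\gamma$. Since $D_N^*g(y)(z^*)=\{Lz_1^*\}$, the bound $|y^*|\le\varepsilon/(\lambda-\varepsilon)=1$ fails once $L>1/\gamma$.
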